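\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\zt}{\widetilde{\boldsymbol{z}}}
\newcommand{\sq}[1]{\left\| #1 \right\|_2^2}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}

\title{A Short Proof of Convergence for\\ Federated Learning over a Noisy Downlink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning (FL) in which a parameter server (PS) broadcasts its model without coding, so that each device starts local training from its own noisy copy. Amiri, G\"und\"uz, Kulkarni and Poor bounded the mean squared error of this scheme for strongly convex losses. We give a short proof of their theorem, with the same constants and the same range of learning rates. By completing a square, we write every local gradient as an affine function of the local iterate, common to all the devices, plus a residual of bounded mean square. The downlink noise then enters the error recursion linearly and vanishes in expectation, so its energy never has to be estimated. The argument also yields smaller constants under a weaker condition on the learning rate.
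\end{abstract}

\section{Introduction}\label{SecIntro}

Federated learning (FL) lets wireless devices train a common model without giving up their data \cite{McMahan}. In each round a parameter server (PS) broadcasts the current model, the devices take several steps of stochastic gradient descent (SGD), and the PS averages their updates. If the broadcast is noisy, none of the gradients is evaluated at the model that the PS holds, and a convergence proof has to account for this mismatch.

For error-free links, local SGD is analyzed in \cite{Stich} through the average of the local iterates, following the perturbed iterate framework of \cite{Mania}, and heterogeneous data is treated in \cite{Li}. A quantized downlink is studied in \cite{Quantized}. Noise on both links is considered in \cite{WeiShen}, for smooth and strongly convex losses with a decaying noise power, and in \cite{Upadhyay}, for smooth non-convex losses. Decoding failures in a digital downlink are analyzed in \cite{Hu}.

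This paper concerns the convergence theorem of Amiri, G\"und\"uz, Kulkarni and Poor for the \textit{analog} downlink \cite[Theorem 1]{Source}. The works above establish different bounds, and the only earlier proof of this theorem known to us is the original one. Most of its effort goes into a lemma on the local steps after the first. There, strong convexity gives a contraction in the squared distance from each \textit{local} iterate to the optimum. This has to be converted into a contraction for the \textit{global} model, first across the drift of the device and then across the noise. The noise energy arises with both signs along the way, and the two contributions have to be balanced.

We avoid this conversion. If the losses are $\mu$-strongly convex and $\bt^*$ is the global optimum, then the gradient of any device at its iterate $\bs{w}$ equals $\mu(\bs{w}-\bt^*)$ plus a residual of bounded mean square. An affine map commutes with averaging over the devices and with expectation over the noise. Hence the contraction appears directly in terms of the global model, and the noise drops out.

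The completed square that we use is known in convex optimization. It gives the enclosing ball of Bubeck, Lee and Singh \cite[Section 1.2]{Bubeck}, and underlies the quadratic averaging of \cite{Drusvyatskiy}. Averaging the local iterates is standard \cite{Stich,Li}, and our opening expansion and our splitting of the first local step follow \cite{Source}. The contribution here is to center the completed square of every local loss at the global optimum, and to use it to remove the noise. The proof does not rely on any result from these works.

Section \ref{SecModel} describes the learning problem, and Section \ref{SecAnalog} recalls the analog scheme. Section \ref{SecConv} states the theorem and discusses its hypotheses, and Section \ref{SecConc} concludes. The complete proof is in the Appendix.

\textit{Notation}: We write $[i]\triangleq\{1,\dots,i\}$, and use $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the Euclidean inner product and norm. The circularly symmetric complex Gaussian law of variance $\sigma$ is $\mathcal{CN}(0,\sigma)$.

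\section{System Model}\label{SecModel}

There are $M$ devices. Device $m$ holds $B_m$ samples and has a differentiable empirical loss $F_m:\mathbb{R}^d\to\mathbb{R}$. The PS seeks the minimizer of
\begin{align}
F(\bt)\triangleq\sum\nolimits_{m=1}^M p_mF_m(\bt),\qquad p_m\triangleq\frac{B_m}{B_1+\dots+B_M},
\end{align}
starting from a fixed vector $\bt(0)$.

In global iteration $t$, device $m$ receives the global model $\bt(t)$ with an error $\zt_m(t)$, and takes $\tau\ge1$ SGD steps with learning rate $\eta(t)$:
\begin{subequations}\label{Local}
\begin{align}
\bt_m^1(t)&=\bt(t)+\zt_m(t),\\
\bt_m^{i+1}(t)&=\bt_m^i(t)-\eta(t)\nabla F_m\big(\bt_m^i(t),\xi_m^i(t)\big),\quad i\in[\tau].
\end{align}
\end{subequations}
Each mini-batch $\xi_m^i(t)$ is a fresh uniform sample from the local dataset. Thus, with $\E_\xi$ denoting the average over the mini-batch,
\begin{align}\label{Unbiased}
\E_\xi\left[\nabla F_m(\bs{w},\xi)\right]=\nabla F_m(\bs{w}),\quad\forall\bs{w}\in\mathbb{R}^d.
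\end{align}

\section{Analog Downlink Approach}\label{SecAnalog}

\noindent\textbf{Downlink transmission.} In the scheme of \cite{Source}, the PS packs $\bt(t)$ into $d/2$ complex symbols and scales them by a factor $\alpha^{\rm dl}(t)$ to meet its power budget $P^{\rm dl}$. On its way to a device, each symbol is multiplied by a gain $h\sim\mathcal{CN}(0,\sigma^{\rm dl})$ and corrupted by additive noise $z\sim\mathcal{CN}(0,1)$, which is independent of the gain and of the past. The device divides by $\alpha^{\rm dl}(t)h$, so the entries of $\zt_m(t)$ are the real and imaginary parts of ratios $z/(\alpha^{\rm dl}(t)h)$. Since $z$ has zero mean and $\E[1/|h|]<\infty$, we have
\begin{align}\label{Centered}
\E\left[\zt_m(t)\mid\mathcal{F}(t)\right]=\bs{0},\quad m\in[M],
\end{align}
where $\mathcal{F}(t)$ is the history before the broadcast, which determines $\bt(t)$ and $\alpha^{\rm dl}(t)$. From now on, we allow any downlink errors that satisfy \eqref{Centered}.

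\noindent\textbf{Uplink transmission.} As in the analysis of \cite{Source}, the local updates reach the PS without error, and it sets
\begin{align}\label{Global}
\bt(t+1)=\bt(t)+\sum\nolimits_{m=1}^Mp_m\big(\bt_m^{\tau+1}(t)-\bt_m^1(t)\big).
\end{align}

\section{Convergence Analysis of Analog Downlink Approach}\label{SecConv}

\subsection{Preliminaries}

Let $\bt^*$ minimize $F$, and let $F^*$ and $F_m^*$ be the minimum values of $F$ and $F_m$. As in \cite{Li,Source}, the heterogeneity of the data is measured by
\begin{align}
\Gamma\triangleq F^*-\sum\nolimits_{m=1}^Mp_mF_m^*=\sum\nolimits_{m=1}^Mp_m\big(F_m(\bt^*)-F_m^*\big).
\end{align}
The four assumptions below are those of \cite{Source}. The first is needed only for Corollary \ref{Cor}.

\begin{assumption}\label{AsSmooth}
For all $m\in[M]$ and $\bs{v},\bs{w}\in\mathbb{R}^d$,
\begin{align}
F_m(\bs{v})-F_m(\bs{w})\le\ip{\bs{v}-\bs{w}}{\nabla F_m(\bs{w})}+\frac{L}{2}\sq{\bs{v}-\bs{w}}.
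\end{align}
\end{assumption}

\begin{assumption}\label{AsConvex}
There is a $\mu>0$ such that, for all $m\in[M]$ and $\bs{v},\bs{w}\in\mathbb{R}^d$,
\begin{align}\label{Convex}
F_m(\bs{v})-F_m(\bs{w})\ge\ip{\bs{v}-\bs{w}}{\nabla F_m(\bs{w})}+\frac{\mu}{2}\sq{\bs{v}-\bs{w}}.
\end{align}
\end{assumption}

\begin{assumption}\label{AsGrad}
For all $i\in[\tau]$, $m\in[M]$ and $t$,
\begin{align}
\E_\xi\sq{\nabla F_m\big(\bt_m^i(t),\xi_m^i(t)\big)}\le G^2.
\end{align}
\end{assumption}

\begin{assumption}\label{AsNoise}
For all $t$, the change that the noise causes in the first averaged gradient,
\begin{align}
\bs{\delta}(t)\triangleq\sum\nolimits_{m=1}^Mp_m\Big(\nabla F_m\big(\bt(t)+\zt_m(t),\xi_m^1(t)\big)-\nabla F_m\big(\bt(t),\xi_m^1(t)\big)\Big),
\end{align}
satisfies $\E\sq{\bs{\delta}(t)}\le N\triangleq Z^2/(M\sigma^{\rm dl}P^{\rm dl})$, where $Z$ is a constant.
\end{assumption}

\subsection{Convergence Rate}

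We write $D(t)\triangleq\E\sq{\bt(t)-\bt^*}$, where the expectation covers both the mini-batches and the channel, and $S\triangleq\sum_{i=1}^{\tau-1}i^2=\tau(\tau-1)(2\tau-1)/6$. The following is \cite[Theorem 1]{Source}.

\begin{theorem}\label{Main}
Suppose that Assumptions \ref{AsConvex}--\ref{AsNoise} hold, and that $0<\eta(t)\le\min\big\{\frac{\mu}{\mu+1},\frac{1}{\mu\tau}\big\}$ for all $t$. Then
\begin{subequations}
\begin{align}\label{Bound}
D(t)\le\Big(\prod\nolimits_{i=0}^{t-1}A(i)\Big)\sq{\bt(0)-\bt^*}+\sum\nolimits_{j=0}^{t-1}B(j)\prod\nolimits_{i=j+1}^{t-1}A(i),
\end{align}
where
\begin{align}
A(i)\triangleq{}&1-\mu\eta(i)\big(\tau-\eta(i)(\tau-1+1/\mu)\big),\\
B(i)\triangleq{}&N+\big(1+\mu(1-\eta(i))\big)\eta^2(i)G^2S\nonumber\\
&+\big(\tau-1+\eta^2(i)(\tau^2+\tau-1)\big)G^2+2\eta(i)(\tau-1)\Gamma.
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
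\end{proof}

\begin{corollary}\label{Cor}
If Assumption \ref{AsSmooth} also holds, then $\E[F(\bt(t))]-F^*$ is at most $L/2$ times the right side of \eqref{Bound}.
\end{corollary}
\begin{proof}
Take $\bs{v}=\bt(t)$ and $\bs{w}=\bt^*$ in Assumption \ref{AsSmooth}, average with the weights $p_m$, and use $\nabla F(\bt^*)=\bs{0}$. This gives $\E[F(\bt(t))]-F^*\le\frac{L}{2}D(t)$.
\end{proof}

\begin{remark}
The proof shows that \eqref{Bound} holds with $A,B$ replaced by the coefficients $a,b$ in \eqref{Coeffs}, under the sole condition $0<\eta(t)\le1/(\mu\tau)$. In the range of Theorem \ref{Main}, these are the smaller coefficients. In particular, the two terms $N$ and $(\tau-1)G^2$, which carry no factor of the learning rate in $B$ (see \cite[Remark 3]{Source}), are multiplied by $\eta(t)/\mu$ in $b$. The bound still has an error floor, since $1-a(t)$ is also of order $\eta(t)$.
\end{remark}

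\begin{remark}
Bounded gradients are a restrictive hypothesis for strongly convex losses \cite{Nguyen}. Here, \eqref{Square} at $\bs{w}=\bt_m^1(t)$ shows that Assumptions \ref{AsConvex} and \ref{AsGrad} force $\zt_m(t)$ to have a finite second moment. Exact inversion of an untruncated Rayleigh gain does not meet this requirement, because $\E[1/|h|^2]=\infty$. This is a limitation of the hypotheses in \cite{Source}, and our proof does not exploit it, as it covers every error law satisfying \eqref{Centered}.

In this generality the hypotheses can be met. Take $F_m(\bt)=\frac{\mu}{2}\sq{\bt-\bs{c}_m}$, exact gradients, and uniformly bounded errors satisfying \eqref{Centered}. Then $\bt(t+1)-\bt^*$ is a convex combination of $\bt(t)-\bt^*$ and $-\sum_mp_m\zt_m(t)$. All the iterates therefore stay bounded, and the four assumptions hold with finite constants.
\end{remark}

\section{Conclusions}\label{SecConc}

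We have given a short proof of the convergence bound of \cite{Source} for FL over an analog downlink. Up to a residual of bounded mean square, all the local gradients are values of one affine map, and this map sends zero-mean noise to zero-mean noise. As a result, the proof needs no estimate of the noise energy, and no comparison between local and global distances to the optimum.

\appendix[Proof of Theorem \ref{Main}]

Fix $t$, and omit it from the notation where possible. We define
\begin{align*}
\bs{e}\triangleq\bt(t)-\bt^*,\qquad
\bar{\bs{z}}\triangleq\sum_{m=1}^Mp_m\zt_m,\qquad
\bs{g}^i\triangleq\sum_{m=1}^Mp_m\nabla F_m(\bt_m^i,\xi_m^i),\qquad
\bs{s}^i\triangleq\sum_{j=1}^i\bs{g}^j.
\end{align*}
Assumption \ref{AsGrad} and the convexity of $\sq{\cdot}$ give $\E\sq{\bs{s}^i}\le i^2G^2$. By \eqref{Local} and \eqref{Global}, we have $\bt(t+1)-\bt^*=\bs{e}-\eta\bs{s}^\tau$. Hence every $D(t)$ is finite, and
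\begin{align}\label{Expand}
D(t+1)\le D(t)+\eta^2\tau^2G^2-2\eta\sum\nolimits_{i=1}^\tau\E\ip{\bs{e}}{\bs{g}^i}.
\end{align}
We bound the inner products with Young's inequality, $2|\ip{\bs{x}}{\bs{y}}|\le c\sq{\bs{x}}+\sq{\bs{y}}/c$ for $c>0$.

\noindent\textbf{The first step.} Given $\bt(t)$, the vector $\bs{g}^1-\bs{\delta}$ has mean $\nabla F(\bt(t))$. Also, $\ip{\bs{e}}{\nabla F(\bt(t))}\ge\mu\sq{\bs{e}}$, since $F$ is $\mu$-strongly convex and $\nabla F(\bt^*)=\bs{0}$. Young's inequality with $c=\mu$ and Assumption \ref{AsNoise} then give
\begin{align}\label{First}
-2\E\ip{\bs{e}}{\bs{g}^1}\le-2\mu D(t)-2\E\ip{\bs{e}}{\bs{\delta}}\le-\mu D(t)+N/\mu.
\end{align}

\noindent\textbf{The steps $i\ge2$.} For any $\bs{w}\in\mathbb{R}^d$, we have
\begin{align}\label{Square}
&\E_\xi\sq{\nabla F_m(\bs{w},\xi)-\mu(\bs{w}-\bt^*)}\nonumber\\
&\qquad\overset{\rm(a)}{=}\E_\xi\sq{\nabla F_m(\bs{w},\xi)}+2\mu\Big(\ip{\bt^*-\bs{w}}{\nabla F_m(\bs{w})}+\frac{\mu}{2}\sq{\bt^*-\bs{w}}\Big)\nonumber\\
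&\qquad\overset{\rm(b)}{\le}\E_\xi\sq{\nabla F_m(\bs{w},\xi)}+2\mu\big(F_m(\bt^*)-F_m^*\big),
\end{align}
where (a) uses \eqref{Unbiased}, and (b) uses \eqref{Convex} and $F_m(\bs{w})\ge F_m^*$. Put $\bs{w}=\bt_m^i$ and average with the weights $p_m$. By \eqref{Local}, the average of $\bt_m^i-\bt^*$ is $\bs{e}+\bar{\bs{z}}-\eta\bs{s}^{i-1}$. Thus, by Assumption \ref{AsGrad} and the convexity of $\sq{\cdot}$,
\begin{align}\label{Affine}
\bs{g}^i=\mu\big(\bs{e}+\bar{\bs{z}}-\eta\bs{s}^{i-1}\big)+\bs{r}^i,\qquad\text{with}\quad\E\sq{\bs{r}^i}\le G^2+2\mu\Gamma.
\end{align}
The vector $\bar{\bs{z}}$ is square integrable, because every other term of this identity is, and so \eqref{Centered} gives $\E\ip{\bs{e}}{\bar{\bs{z}}}=0$. Applying Young's inequality with $c=\mu$ to $\bs{r}^i$, and with $c=1$ to $\bs{s}^{i-1}$, we obtain
\begin{align}\label{Later}
-2\E\ip{\bs{e}}{\bs{g}^i}&=-2\mu D(t)-2\E\ip{\bs{e}}{\bs{r}^i}+2\mu\eta\,\E\ip{\bs{e}}{\bs{s}^{i-1}}\nonumber\\
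&\le-\mu(1-\eta)D(t)+G^2/\mu+2\Gamma+\mu\eta(i-1)^2G^2.
\end{align}

\noindent\textbf{Summation.} Inserting \eqref{First} and \eqref{Later} into \eqref{Expand} gives $D(t+1)\le a(t)D(t)+b(t)$, where
\begin{subequations}\label{Coeffs}
\begin{align}
a(t)&\triangleq1-\mu\eta\tau+\mu\eta^2(\tau-1),\\
b(t)&\triangleq\frac{\eta}{\mu}\big(N+(\tau-1)G^2\big)+\eta^2G^2(\tau^2+\mu S)+2\eta(\tau-1)\Gamma.
\end{align}
\end{subequations}
Since $\mu\eta\tau\le1$ and $\eta\le\mu$, we have $A(t)=a(t)+\eta^2\ge a(t)\ge0$ and
\begin{align*}
B(t)-b(t)=\Big(1-\frac{\eta}{\mu}\Big)\big(N+(\tau-1)G^2\big)+\eta^2G^2\big((1-\mu\eta)S+\tau-1\big)\ge0.
\end{align*}
Therefore $D(t+1)\le A(t)D(t)+B(t)$ with $A(t)\ge0$, and \eqref{Bound} follows by induction on $t$. \hfill$\blacksquare$

\end{document}
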